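# Stability from Mice: A Phase Transition in the Capture Time of Stable-Sketch on Bursty Streams

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Stable-Sketch protects a stored item with a stability counter, which survives the item's eviction and passes to the next occupant. We ask what this inherited value measures, and how it affects the time $T$ at which a heavy item enters the sketch for good. We consider a sketch of fixed dimensions with random hashing. The stream contains one heavy item of frequency $\theta\to0$ and small flows (mice) that arrive as independent bursts of at most $L$ packets. The answer depends on the ratio $\lambda=F_2/F_1$ of the frequency moments of the mice, and changes abruptly at $\lambda=3$. For $\lambda>3$, the mice alone drive stability to infinity, $T$ has order $\theta^{-2}$, and we find its limit law. For $\lambda<3$, $T$ is $\exp(\Theta(\theta^{-1/2}))$ with one row and has order $\theta^{-(L+1)}$ with several rows. We also determine the order of $T$ at $\lambda=3$. In a single bucket, every decay rule that ignores earlier occupants needs superpolynomial time. The order $\theta^{-2}$ is optimal for one-key rules that use only equality tests, provided that some mice are single packets. Finally, reversing one sign in the update procedure gives order $\theta^{-2}$ for every $\lambda$ and, in a single bucket, even when an adversary orders the mice.

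## KEYWORDS

sketch, data stream, bucket stability, heavy items, phase transition

## 1 INTRODUCTION

Many sketches for heavy item detection store one key per bucket and let colliding packets wear down its counter. Stable-Sketch, due to Li and Patras [1], adds a second counter, the *bucket stability*. It rises by one when a packet matches the stored key and falls by one when the key is replaced. The larger it is, the harder the key is to evict. The design performs well on traces. Its error bound assumes that a heavy item is never evicted once admitted.

### 1.1 Motivation

Two observations prompt this work.

(i) **Stability is inherited.** A newly admitted item starts with the stability left by earlier occupants, and almost all of these were mice. Its protection is therefore decided by other flows.

(ii) **The first admission may fail.** A heavy item with a small share of its bucket can be admitted and evicted many times. Its counter omits every packet sent before the last admission, and the bound in [1] does not cover this period.

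We therefore ask: *what do the mice do to the stability counter, and how long does a heavy item wait as a result?*

### 1.2 Contributions

For a fixed sketch, one heavy item and bounded bursts of mice, we prove a **phase transition** at $\lambda=3$. We give the order of the capture time on both sides of the threshold and at the threshold, for any number of rows (for one row and $\lambda<3$, the order of its logarithm). Above the threshold we obtain an **exact limit law**. For one row, the results off the threshold extend to mice that interleave within bounded batches.

We then prove a **separation** between Stable-Sketch and decay rules without inherited state. This supports the claim of [1] that a second dimension helps, and shows that the help comes from the mice. Lastly, we give a **one-sign change** that removes the slow phase. All results are theoretical, and we report no experiments.

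## 2 PROBLEM STATEMENT

The main symbols are listed in Appendix A.

**Data Stream:** The stream is a sequence of independent *rounds*. With probability $p$, a round is one packet of the heavy item $h$. Otherwise it is a *train* [2] of $\ell$ consecutive packets that carry a fresh key, called a mouse. The law of $\ell$ is fixed and has largest value $L<\infty$. Put

$$\mu=\mathbb E\ell,\qquad \lambda=\frac{\mathbb E\ell^2}{\mu},\qquad \delta=\frac{\lambda-3}{2},\qquad \nu=\frac{\mathbb E[\ell(\ell+1)(\ell+2)]}{6\mu}.$$

The fraction of packets that belong to $h$ is $\theta=p/(p+(1-p)\mu)$.

**Capture Time:** $T$ is the position in the stream of the packet at which $h$ is admitted and after which it is never evicted.

**Asymptotics:** The sketch has $m$ rows of $u$ buckets, with independent, fully random hash functions. We fix $m$ and $u$ and let $\theta\to0$. We write $T\asymp f(\theta)$ if both $T/f(\theta)$ and $f(\theta)/T$ are bounded in probability.

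## 3 BUCKET DYNAMICS

### 3.1 Rationale

When stability is large, the packet that causes an eviction is close to a uniformly random packet. Such a packet is followed on average by

$$\frac{\mathbb E[\ell(\ell-1)/2]}{\mu}=\frac{\lambda-1}{2}$$

more packets of its own flow. Each of these adds one to stability, and the eviction subtracts one. The mean gain per eviction is thus $\delta=(\lambda-3)/2$.

A newly admitted heavy item has a constant chance of surviving once stability is of order $1/\theta$. If $\delta>0$, the mice raise stability to this level in order $1/\theta$ evictions, each of which takes order $1/\theta$ packets. If $\delta<0$, stability stays small and $h$ needs a very unlikely run of matches. Appendix B makes this picture rigorous.

### 3.2 Data Structure and Update

We analyze Algorithm 1 of [1]. A bucket holds a key, a value $V$ and a stability $S$. A packet inspects its $m$ buckets in row order.

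*Case 1:* It finds an empty bucket, which it fills with $V=S=1$.

*Case 2:* It finds its own key. This is a *hit*, and both $V$ and $S$ increase by one.

*Case 3:* Otherwise it *challenges* the bucket of smallest value, with ties going to the earliest row. With probability $1/(VS+1)$ the value decreases by one, which is a *decay*. If the value reaches zero, the new key is admitted with $V=1$ and

$$S\leftarrow\max(S-1,0).\tag{1}$$

The inequality $S\ge V-1$ holds at all times. A *tenure* is the period between an admission and the next eviction.

## 4 MATHEMATICAL ANALYSIS

### 4.1 Stability without Heavy Items

THEOREM 4.1. *Consider one bucket and $p=0$. Let $S_n$ be the stability at the end of the round containing the $n$-th replacement. If $\lambda>3$, then $S_n/n\to\delta$ in probability. If $\lambda<3$, then $\sup_n\mathbb Ee^{\gamma S_n}<\infty$ for some $\gamma>0$.*

PROOF. See Appendices B.5 and B.6. □

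A very stable bucket therefore need not have seen any heavy item.

### 4.2 Phase Transition of the Capture Time

THEOREM 4.2. *In the model of Section 2, the capture time satisfies the following.*

| | $\lambda<3$ | $\lambda=3$ | $\lambda>3$ |
|---|---|---|---|
| $m=1$ | $\ln T\asymp\theta^{-1/2}$ | $T\asymp\theta^{-3}/\ln^3(1/\theta)$ | $T\asymp\theta^{-2}$ |
| $m\ge2$ | $T\asymp\theta^{-(L+1)}$ | $T\asymp\theta^{-3(L+1)/(L+2)}$ | $T\asymp\theta^{-2}$ |

PROOF. See Appendices B.1–B.7. □

For example, let $m=4$ and let every mouse have one or ten packets. If 1% of mice have ten packets, then $\lambda\approx1.8$ and $T\asymp\theta^{-11}$. If 5% do, then $\lambda\approx4.1$ and $T\asymp\theta^{-2}$.

### 4.3 Limit Law

Let $\kappa=\infty$ if $m=1$ and $\kappa=L+1$ if $m\ge2$. Define

$$G_\kappa(y)=\Big(\sum_{0\le j<\kappa}\frac{y^{-j}}{j!}\Big)^{-1},\qquad\text{so that } G_\infty(y)=e^{-1/y}.$$

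THEOREM 4.3. *If $\lambda>3$, then $u\theta^2T$ converges in distribution to $\nu X^2/(2\delta)$, where*

$$\Pr\{X>x\}=\exp\Big(-\frac1\delta\int_0^xG_\kappa(y)\,dy\Big),\qquad x\ge0.$$

PROOF. See Appendix B.5. □

### 4.4 Interleaved Mice

The threshold does not require flows to be contiguous. Replace the train in each mouse round by an independent random *word* of at most $L$ packets on fresh keys, in any arrangement and with a fixed law. Let $\Pr\{\ell=j\}$ be proportional to the expected number of keys that occur $j$ times in a word. As before, $\theta$ is the fraction of packets that belong to $h$.

THEOREM 4.4. *Let $m=1$. If $\lambda<3$, then $\ln T\asymp\theta^{-1/2}$. If $\lambda>3$, and with positive probability a word is a single train of at least three packets, then the conclusion of Theorem 4.3 holds.*

PROOF. See Appendix B.8. □

## 5 COMPARISON WITH OTHER REPLACEMENT RULES

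Unless stated otherwise, this section concerns one bucket and the stream of Section 2.

### 5.1 Rules without Inherited State

THEOREM 5.1. *Replace $1/(VS+1)$ by any fixed positive probability that depends only on $V$ and the number of hits in the current tenure. Then $\Pr\{T\le\theta^{-j}\}\to0$ for every fixed $j$.*

PROOF. Before the $j$-th hit of a tenure, the decay probability is at least some $c_j>0$. The counting argument of Lemma B.2(a) shows that a tenure of $h$ reaches $j$ hits with probability at most $(8p/c_j)^j$. Each round starts such a tenure with probability at most $p$. Hence $\Pr\{T\le\theta^{-j}\}\le\theta^{-j}p\,(8p/c_j)^j\to0$. □

This covers the exponential decay rule of HeavyKeeper [3]. It also covers Stable-Sketch with $S$ reset to a constant at each replacement.

### 5.2 A Lower Bound for One-Key Rules

A *one-key rule* stores at most one key and may replace it by the arriving key. About each packet it learns only whether the two keys are equal. Its other memory and its randomness are unrestricted.

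THEOREM 5.2. *Let $\beta=p+(1-p)\Pr\{\ell=1\}$. Every one-key rule satisfies $\Pr\{T\le t\}\le(1+tp)p/\beta$. In particular, if $\Pr\{\ell=1\}>0$, a constant capture probability requires $t=\Omega(\theta^{-2})$.*

PROOF. Give each packet of $h$ a fresh key and mark it. Given everything the rule sees in this modified stream, each one-packet round is marked with probability $p/\beta$. So at any fixed time the stored key is marked with probability at most $p/\beta$.

The runs on the two streams agree until a marked packet arrives while a marked key is stored. This has probability at most $tp\cdot p/\beta$ within $t$ rounds. Add $p/\beta$ for the event that a marked key is stored after round $t$. □

### 5.3 Reversing the Sign

THEOREM 5.3. *Replace (1) by $S\leftarrow S+1$.*

*(a) For every $m$, $u$ and law of $\ell$ as in Section 2, the conclusion of Theorem 4.3 holds with $(\lambda+1)/2$ in place of $\delta$.*

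*(b) Consider one initially empty bucket. At each step, an adversary who knows the past proposes a key other than $h$, and $h$ is sent instead with independent probability $\theta$. Suppose no key other than $h$ is sent more than $L$ times. Then for all $A\ge1$,*

$$\Pr\{T>72L^3A^3\theta^{-2}\}\le3/A.$$

PROOF. See Appendix B.9. □

The modified rule uses the same fields, knows neither $\theta$ nor $L$, and still never overestimates. Under the original rule, an adversary who only sends distinct keys forces $\ln T\asymp\theta^{-1/2}$, by Theorem 4.2.

## 6 RELATED WORK

**Analysis of Replacement Rules:** The closest work is that of Ben Mazziane, Vinay Kumar B. R. and Marfoq [4]. They model an Elastic Sketch bucket on an i.i.d. stream as a Markov chain, decide whether some item is eventually elected for good, and compute the election probabilities. That bucket resets its counters at every eviction, so its tenures regenerate and the effect studied here cannot occur. The Randomized Admission Policy [5] passes an incremented counter to each newcomer, and the sign in Theorem 5.3 follows that idea. There the inherited counter is also the frequency estimate, so it can overestimate. We know of no earlier result on the capture time of Stable-Sketch or on the threshold $\lambda=3$.

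**Planted Heavy Items:** The order $\theta^{-2}$ is familiar from the needle problem, where the background is uniform on a large domain. Following Lovett and Zhang [6], Braverman et al. [7] show that detecting a needle in one pass over $n$ samples with $s$ bits requires $s\theta^2n=\Omega(1)$, when the domain has size at least $100n$. They also give purpose-built algorithms. Theorem 5.2 is an elementary analogue of their bound. The new point here is that a parameter-free practical rule attains or misses this order according to one moment of the background traffic.

**Random Walks with Vanishing Drift:** At $\lambda=3$, stability is a walk with drift $O(1/S)$. We treat it with the quadratic Lyapunov function that goes back to Lamperti [8].

## 7 CONCLUSIONS

In our model, inherited stability records the burstiness of the mice. When $\lambda>3$ it grows steadily, and this growth lets a rare heavy item settle in time of order $\theta^{-2}$. Incrementing stability at each replacement gives the same growth for every $\lambda$. The analysis assumes one heavy item, bounded mouse sizes and a fixed sketch. Competing heavy items, heavy-tailed mice and sketches that grow with $1/\theta$ remain open.

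## A DEFINITION OF SYMBOLS

| Symbol | Definition |
|---|---|
| $p,\ \theta$ | share of rounds and share of packets that belong to $h$ |
| $\ell,\ L,\ \mu$ | mouse size, its maximum and its mean |
| $\lambda,\ \delta$ | $\mathbb E\ell^2/\mu$ and $(\lambda-3)/2$ |
| $V,\ S$ | value and stability of a bucket |
| $\kappa$ | value at which $h$ is safe: $\infty$ if $m=1$, otherwise $L+1$ |
| $g(s)$ | probability that $h$, admitted at stability $s$, wins |
| $n^*$ | index of the first cycle in which $h$ wins |

## B MATHEMATICAL ANALYSIS

The *one-bucket process* starts between rounds, with a mouse whose train has ended. A tenure of $h$ is a *trial*. The trial is *won* if $V$ reaches $\kappa$ or, for $\kappa=\infty$, if it never ends. Otherwise it is *lost*. The capture time of this process is the start of the first won trial.

We assume $p\le1/2$. Positive constants $c$, $C$ and those in $O(\cdot)$ do not depend on $p$ or on the current state. The phrase "with high probability" means with probability tending to one as $p\to0$.

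### B.1 The Tenure of a Mouse

Suppose that, between rounds, the bucket holds a mouse in state $(v,s)$, where $1\le v\le L$ and $s\ge v-1$. Let $D$ be the number of packets up to and including the one that evicts it. Let $r$ be the number of packets that follow the evicting packet in its round. Let $I$ be the event that the evicting key is $h$. Put $\pi_j=\Pr\{\ell>j\}/\mu$, a law with mean $(\lambda-1)/2$.

LEMMA B.1.

*(a) $\mathbb ED=s\,v(v+1)/2+v$ and $\mathbb ED^2\le C(s+1)^2$.*

*(b) $cp\le\Pr(I)\le p$, and $\Pr(I)=\theta\,(1+O(1/(s+1)))$.*

*(c) $\Pr\{r=j\}=\pi_j+O(p+1/(s+1))$, and $\Pr\{r=L-1\}\ge c$.*

*(d) If $\lambda=3$ and $s\ge1$, let $\sigma^2>0$ be the variance of $\pi$. Then*

$$\mathbb Er=1+\mathbf 1\{v=1\}\frac{1-\sigma^2/2}{s}+O(p+s^{-2}).$$

PROOF. The time $D$ is a sum of independent geometric variables with means $js+1$, for $1\le j\le v$. This gives (a).

Let $\tilde\ell$ be the length of a round, so that $\mathbb E\tilde\ell=p/\theta$. Starting between rounds with decay probability $a$, the next decay falls at position $i$ of a round of length $k$ with probability

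$$\frac{\Pr\{\tilde\ell=k\}(1-a)^{i-1}}{Z},\qquad Z=\mathbb E\sum_{i=1}^{\tilde\ell}(1-a)^{i-1}.\tag{2}$$

It is caused by $h$ with probability $p/Z$. Since $1\le Z\le L$ and $Z=(1+O(a))\,\mathbb E\tilde\ell$, parts (b) and (c) follow for $v=1$.

For $v\ge2$, let $B$ be the event that the last two decays fall in the same round. Here $s\ge1$, so $\Pr(B)\le L/(s+1)$ and $\Pr(B^c)\ge2^{-L}$. On $B$ the evicting key is a mouse. On $B^c$ the bucket is in state $(1,s)$ between two rounds, and the case $v=1$ applies. This proves (b) and (c).

For (d), choose a pair $(\ell,i)$, with $1\le i\le\ell$, with probability proportional to the probability of $\ell$. Put $J=i-1$ and $R=\ell-i$. Both have law $\pi$, with mean $1$. Counting triples gives

$$\sigma^2=\mathbb E[R(R-1)]=\frac2\mu\,\mathbb E\binom\ell3,\qquad \mathbb E[JR]=\frac1\mu\,\mathbb E\binom\ell3=\frac{\sigma^2}2.$$

As $\lambda=3$ forces $L\ge3$, we have $\sigma^2>0$. For $v=1$, apply (2) with $a=1/(s+1)$:

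$$\mathbb Er=\frac{1-a\sigma^2/2}{1-a}+O(p+a^2),$$

which is the claim.

For $v\ge2$, the number of packets that follow the penultimate decay in its round has law $\pi$ up to an error $O(p+1/s)$. Each of them causes the eviction with probability $1/s+O(s^{-2})$. Up to errors $O(p+s^{-2})$, we therefore have $\Pr(B)=1/s$ and $\mathbb E[r;B]=\sigma^2/(2s)$. Hence

$$\mathbb Er=\Big(1-\frac1s\Big)\Big(1+\frac{1-\sigma^2/2}s\Big)+\frac{\sigma^2}{2s}+O(p+s^{-2})=1+O(p+s^{-2}).\qquad\square$$

### B.2 The Tenure of the Heavy Item

Consider a trial that starts in state $(1,s)$. Let $H$ be its number of hits and $g(s)$ its probability of being won. Put

$$k=k(s)=\max\Big\{1,\ \min\Big\{p^{-1/2},\ \frac1{p(s+1)}\Big\}\Big\}.$$

LEMMA B.2.

*(a) $\Pr\{H\ge j\}\le(8pj(s+j))^j$ for all $j\ge1$.*

*(b) If $\kappa=\infty$, then $ce^{-Ck}\le g(s)\le Ce^{-ck}$. If $\kappa=L+1$, then $g(s)$ is within constant factors of $\min\{1,p(s+1)\}^L$.*

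*(c) $\mathbb E[H;\text{lost}]\le C$ and $\mathbb E[\text{number of packets in the trial};\text{lost}]\le C/p$.*

*(d) If $p\to0$ and $\theta s\to y\in(0,\infty)$, then $g(s)\to G_\kappa(y)$.*

PROOF. Call a round a *step* if it contains a hit or a decay. An up-step raises $V$ by one, and a down-step lowers it by at most $L$. A train causes a decay with probability between $1/(VS+1)$ and $L/(VS+1)$. So the odds of an up-step against a down-step lie between

$$p(VS+1)/L\quad\text{and}\quad2p(VS+1).\tag{3}$$

(a) Before the $j$-th hit, $VS+1\le j(s+j)$ and at most $j-1$ down-steps have occurred. The first $j$ up-steps thus lie among the first $2j-1$ steps. There are at most $4^j$ choices of their positions, each of probability at most $(2pj(s+j))^j$.

(b) For $\kappa=L+1$, the upper bound is (a) with $j=L$. The lower bound comes from $L$ consecutive up-steps and (3).

Let $\kappa=\infty$. If $k>1$, then $pk^2\le1$ and $pk(s+1)\le1$. Part (a) with $j=\lfloor\varepsilon k\rfloor$ and a small fixed $\varepsilon$ gives the upper bound.

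For the lower bound, note that $S\ge s+V-1$ throughout the trial, and that $p\ge k^{-2}$ or $p(s+1)\ge k^{-1}$. Therefore

$$p(VS+1)\ge pV(s+V)/2\ge\tfrac12\min\{V/k,\ V^2/k^2\}.$$

Put $v_0=\lceil L2^{L+3}k\rceil$. When $V\ge v_0$, a step goes down with probability at most $2^{-L-2}$, and so

$$\mathbb E\,2^{-\Delta V}\le3/4.\tag{4}$$

Consequently, from a value $v\ge v_0$, the probability of ever falling below $v_0$ is at most $2^{-(v-v_0+1)}$. The probability of climbing from $1$ to $v_0$ with no down-step is at least

$$\prod_{v<v_0}\Big(1+2L\max\Big\{\frac kv,\frac{k^2}{v^2}\Big\}\Big)^{-1}\ge\exp\Big(-k\int_0^{L2^{L+3}}\ln\big(1+2L\max\{x^{-1},x^{-2}\}\big)\,dx\Big).$$

The integral is finite, which proves (b).

(c) We first show that, from any state, $V$ leaves $[1,M]$ within $O(M^2)$ steps in expectation. For this purpose, let the rest of a train keep decrementing $V$, with probability one, after $V$ reaches zero.

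The expected number of decrements by a train is nonincreasing in $V$ and in $S$, as one sees by using the same uniform variables in two runs. So there is a threshold $b(S)\in\{1,\dots,M+1\}$, nonincreasing in $S$, such that the mean step at $V\in[1,M]$ is nonnegative exactly when $V\ge b(S)$.

Let $U=(V-b(S)+1/2)^2$, which is at most $(M+L)^2$. With $b$ held fixed, a step increases $U$ by at least one in expectation, because $|\Delta V|\ge1$ and the cross term is nonnegative. Since $S$ never decreases during the trial, $b$ moves by at most $M$ in total, which changes $U$ by at most $2M(M+L)$. Optional stopping proves the claim.

Let $N$ be the number of steps in the trial. If $\kappa=L+1$, the claim gives $\mathbb EN\le C$.

If $\kappa=\infty$, then $\mathbb E[N;\text{lost}]$ is the expected sum, over all steps, of the current probability of losing. Each passage through $[1,v_0]$ contributes $O(k^2)$. Each excursion from $v_0+1$ until $V<v_0$ contributes at most $\frac14\sum_{i\ge0}(3/4)^i=1$, by (4), and it ends with probability at most $1/4$. So from any state of the trial with $V\le v_0$, the remaining sum is $O(k^2)$.

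A lost trial with $H\le1$ has at most three steps, and a second hit can only occur within the first three steps. By (a), $\Pr\{H\ge2\}\le C/k^2$. Thus

$$\mathbb E[N;\text{lost}]\le3+(C/k^2)\,O(k^2)\le C.$$

Finally, $H\le N$. Given the sequence of steps, each step takes at most $1/p$ rounds on average. This proves (c).

(d) At bounded values $V$, a train causes one decay with probability $(1+o(1))\mu/(Vs)$ and several with probability $O(s^{-2})$. The steps therefore converge to a nearest-neighbor walk with odds $yV$. By the gambler's ruin formula, this walk goes from $1$ to $M$ before $0$ with probability $G_M(y)$. This settles $\kappa=L+1$. For $\kappa=\infty$, the level $v_0$ stays bounded, so (4) allows us to let $M\to\infty$. □

### B.3 Reduction to One Bucket

LEMMA B.3. *With high probability, $T=(u+o(1))T'+O(1)$ in probability. Here $T'$ is the capture time of a one-bucket process with threshold $\kappa$, heavy share $\theta'\sim u\theta$, and an initial state that is bounded in probability.*

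PROOF. The rounds hashed to the first-row bucket of $h$ form a stream of the same type, with $p'=p/(p+(1-p)/u)$. Its heavy share satisfies $\theta'/\theta\to u$. The law of large numbers, which is uniform in $p$ because rounds are bounded, converts bucket time into stream time. For $m=1$ this is the whole proof, since the bucket's first round is a mouse with high probability.

Let $m\ge2$, and first take $p=0$. All buckets are eventually filled. During a train the challenged bucket does not change, since decays only lower its value. Its choice is also independent of the train's length. Each bucket, observed when challenged, thus follows the one-bucket process. By Lemma B.1(c), a bucket challenged infinitely often has $V=L$ at the end of infinitely many rounds.

A bucket outside row 1 with $V=L$ is never challenged again, because all values are at most $L$ and row 1 wins ties. So rows $2,\dots,m$ receive only finitely many challenges, and some bucket $b$ of row 1 has $V=L$ infinitely often.

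Suppose a bucket $b'$ outside row 1 kept $V<L$ forever. Whenever $b$ has value $L$, the next train hashes to both $b$ and $b'$ with probability $u^{-2}$, and it then challenges a bucket outside row 1. This would happen infinitely often, a contradiction. Hence, after an almost surely finite time, all buckets in rows $2,\dots,m$ have value $L$.

For $p\to0$, no packet of $h$ arrives before that time, with high probability. From then on every challenge goes to row 1 until $h$ reaches value $L+1$. After that, its bucket is never the smallest one, so $h$ is never evicted. □

From now on we study the one-bucket process from a fixed initial state, and write $p,\theta,T$ for $p',\theta',T'$.

### B.4 Cycles

A *cycle* is a mouse tenure, followed by a trial if $h$ is the evicting key. It ends with the round in which the next mouse is admitted. After a won trial we continue, for bookkeeping only, from a mouse in the state at which that trial began, and we give the trial no duration.

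Let $(V_n,S_n)$ be the state at the start of cycle $n$. Let $D_n$ and $r_n$ be as in Lemma B.1. Then

$$S_{n+1}=S_n+\xi_n+e_n,\qquad \xi_n=r_n-\mathbf 1\{S_n\ge1\}.$$

Unless the cycle contains a lost trial, $e_n=0$ and $V_{n+1}=1+r_n$. After a lost trial, $-1\le e_n\le H+L$.

Write $\mathbb E_n$ for expectation given the past at the start of cycle $n$. Lemmas B.1 and B.2(c) give

$$\mathbb E_n\xi_n=\delta+O\Big(p+\frac1{S_n+1}\Big),\qquad \mathbb E_n|e_n|\le Cp,\qquad \mathbb E_n[\text{length of cycle }n]=\mathbb E_nD_n+O(1).\tag{5}$$

Cycle $n$ contains a won trial with conditional probability

$$w_n=\Pr(I)\,g(\max\{S_n-1,0\})\le p.$$

Let $n^*$ be the first such cycle. Then $T$ is the total length of the earlier cycles plus $D_{n^*}$. For any stopping time $\tau$,

$$\Pr\{n^*<\tau\}\le\mathbb E\sum_{n<\tau}w_n,\qquad \Pr\Big\{n^*\ge\tau,\ \sum_{n<\tau}w_n\ge A\Big\}\le e^{-A}.\tag{6}$$

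The first inequality is a union bound. The second holds because $\mathbf 1\{n^*\ge N\}/\prod_{n<N}(1-w_n)$ is a martingale of mean one. Stopping this martingale when the sum passes $\Lambda+1$ also shows, for deterministic $N=N(p)$, that

$$\sum_{n<N}w_n\to\Lambda\ \text{in probability}\quad\Longrightarrow\quad\Pr\{n^*\ge N\}\to e^{-\Lambda}.\tag{7}$$

When $\lambda\ge3$ we have $L\ge3$. Lemma B.1(c) then gives the *escape property*: from every state, $S_{n+1}\ge S_n+1$ with probability at least $c$.

### B.5 The Case $\lambda>3$

*Growth of stability.* Fix a large $s_0$. The increment of $S_n$ is at least $\xi_n-\mathbf 1_I$. This variable is bounded and has mean at least $\delta/2$ when $S_n>s_0$ and $p$ is small. So $e^{-\gamma S_n}$ is a supermartingale above $s_0$ for some fixed $\gamma>0$.

From a sufficiently large fixed level, the chain therefore returns to $[0,s_0]$ with probability at most $1/2$. By the escape property, it reaches that level within a bounded number of cycles with probability bounded below. Hence the expected number of visits to $[0,s_0]$ is bounded independently of $p$.

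Since $s_0$ is arbitrary, $\mathbb E\sum_{n\le A/\theta}1/(S_n+1)=o(1/\theta)$ for each fixed $A$. Combining (5) with Doob's inequality for $\sum(\xi_n-\mathbb E_n\xi_n)$ gives

$$\max_{n\le A/\theta}\theta\,|S_n-\delta n|\to0\quad\text{in probability}.\tag{8}$$

With $p=0$ and an arbitrary growing horizon, the same argument proves the first part of Theorem 4.1.

*Number of cycles.* By (8) and Lemmas B.1(b) and B.2(d), $w_n/\theta-G_\kappa(\delta\theta n)\to0$ in probability, uniformly for $\varepsilon\le\theta n\le A$. The first $\varepsilon/\theta$ cycles contribute $O(\varepsilon)$ to $\sum w_n$. Therefore

$$\sum_{n<x/(\delta\theta)}w_n\to\frac1\delta\int_0^xG_\kappa(y)\,dy.$$

By (7), $\delta\theta n^*$ converges in distribution to $X$.

*Elapsed time.* Let $\varphi(v)=v(v+1)/2$, so that $\sum_j\pi_j\varphi(j+1)=\nu$. Lemma B.1 gives

$$\mathbb E_nD_n=S_n\varphi(V_n)+O(1),\qquad\mathbb E_n\varphi(V_{n+1})=\nu+O\Big(p+\frac1{S_n+1}\Big).$$

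Consider $n\le A/\theta$, and stop if $S_n$ exceeds $2\delta A/\theta$. The martingales $\sum(D_n-\mathbb E_nD_n)$ and $\sum n(\varphi(V_n)-\mathbb E_{n-1}\varphi(V_n))$ have variance $O(\theta^{-3})$. By (5), the packets outside the $D_n$ number $O(1/\theta)$ in expectation.

With (8), the first $n$ cycles therefore last $\nu\delta n^2/2+o(\theta^{-2})$ packets, in probability and uniformly for $n\le A/\theta$. Taking $n=n^*$ gives $\theta^2T\to\nu X^2/(2\delta)$ in distribution. Lemma B.3 now yields Theorem 4.3 and the last column of Theorem 4.2. □

### B.6 The Case $\lambda<3$

By (5), there are $\gamma,\eta\in(0,1)$ and $s_0$ such that $\mathbb E_ne^{\gamma\xi_n}\le1-2\eta$ whenever $S_n>s_0$ and $p$ is small. For $p=0$ this already proves the second part of Theorem 4.1.

Let $j_0=\lfloor p^{-1/2}/(4e)\rfloor$, and call a trial *long* if $H\ge j_0$. Let $\tau$ be the first $n$ such that $S_n>j_0$ or cycle $n-1$ contained a long trial. For a trial in a cycle $n<\tau$, Lemma B.2(a) gives $\Pr\{H\ge j\}\le e^{-2j}$ for $j\le j_0$. So trials that are not long contribute only $O(p)$ to $\mathbb E_ne^{\gamma(S_{n+1}-S_n)}$.

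Define

$$Y_n=e^{\gamma S_n}\,\mathbf 1\{\tau\ge n\text{ and cycle }n-1\text{ had no long trial}\}.$$

Then $\mathbb EY_{n+1}\le(1-\eta)\mathbb EY_n+C$, so $\mathbb EY_n\le C$. Markov's inequality and a union bound give

$$\mathbb E[e^{\gamma S_n};\,n<\tau]\le C,\qquad\Pr\{\tau\le n\}\le Cn\,e^{-\gamma j_0}.\tag{9}$$

*One row.* A won trial is long, so $T\ge n^*\ge\tau-1$. By (9), $\ln T\ge cp^{-1/2}$ with high probability.

Conversely, Lemma B.2(b) gives $w_n\ge cp\,e^{-C/\sqrt p}$ in every state. So $n^*<N=\lceil e^{C'/\sqrt p}\rceil$ with high probability, for a large enough $C'$. By (5), $\mathbb ES_n\le C(n+1)$, and the first $N$ cycles last $O(N^2)$ packets in expectation. Thus $T\le N^3$ with high probability.

*Several rows.* Lemma B.2(b) gives

$$cp^{L+1}\le w_n\le Cp^{L+1}(S_n+1)^L.$$

By (9), $\tau$ exceeds any fixed power of $1/p$ with high probability, and $\mathbb E[w_n;n<\tau]\le Cp^{L+1}$. So (6) gives $n^*\asymp p^{-(L+1)}$. By (9) again, each cycle before $\tau$ has bounded expected length. Since $T\ge n^*$, it follows that $T\asymp p^{-(L+1)}$. □

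### B.7 The Case $\lambda=3$

Put $z=1/(p\ln(1/p))$ if $\kappa=\infty$, and $z=p^{-(L+1)/(L+2)}$ if $\kappa=L+1$. In both cases $pz\to0$. We must show that $T\asymp z^3$.

There are constants $a_0,a_1>0$ such that, for small $p$,

$$w_n\le Cz^{-2}\ \text{ if }S_n\le a_0z,\qquad w_n\ge cz^{-2}\ \text{ if }S_n\ge a_1z.\tag{10}$$

For $\kappa=L+1$, this follows from Lemma B.2(b) and $p^{L+1}z^L=z^{-2}$. For $\kappa=\infty$, the same lemma gives $g\le Cp^2$ in the first range when $a_0$ is small, and $g\ge cp^{1/2}$ in the second when $a_1$ is large.

Fix $a>0$, put $y=az$, and let $\tau$ be the first $n$ with $S_n\ge y$. The constants below do not depend on $a$ or $\eta$.

*Claim 1: $\mathbb E\tau\le Cy^2$ for small $p$.* For $1\le S_n<y$, Lemma B.1(c) and (d) give

$$\mathbb E_n\big[(S_n+\xi_n-\mathbf 1_I)^2-S_n^2\big]=\sigma^2+\mathbf 1\{V_n=1\}(2-\sigma^2)+O(py+1/S_n).$$

The main term equals $2$ or $\sigma^2$, and $py\to0$. The expression is therefore at least $c$ when $S_n$ exceeds a fixed $s_0$.

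Before $\tau$, the variable $\max\{s_0,\min\{S_n,y+L\}\}^2$ thus has drift at least $c$ when $S_n>s_0$, and nonnegative drift otherwise. So the expected number of cycles $n<\tau$ with $S_n>s_0$ is $O(y^2)$. Each stay in $[0,s_0]$, except possibly the first, follows such a cycle. By the escape property, each stay has bounded expected length. This proves the claim.

*Claim 2: for small fixed $\eta>0$, with probability at least $1-C\eta-o(1)$,*

$$y/2\le S_n\le2y\quad\text{for all }\tau\le n\le\tau+\eta y^2.\tag{11}$$

By (5) and Claim 1, the sum of $|e_n|$ up to time $\tau+\eta y^2$ has mean $O(py^2)=o(y)$. With high probability it is at most $y/8$, and then $y\le S_\tau\le9y/8+L$.

While $S_n\ge y/2$, we have $|\mathbb E_n\xi_n|\le C/y$. Over $\eta y^2$ cycles these drifts add up to at most $y/8$. By Doob's inequality, the martingale part exceeds $y/8$ with probability at most $C\eta$. This proves (11).

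Let $\tau'$ be the smaller of $\tau+\lfloor\eta y^2\rfloor$ and the first $n$ with $S_n>2y$. Then $\mathbb E\tau'\le Cy^2$.

*Lower bound.* Take $a\le a_0/2$. By (6) and (10), $\Pr\{n^*<\tau'\}\le Ca^2$. In a cycle with $S_n\ge y/2$, we have $D_n\ge y/4$ with conditional probability at least $1/2$. With (11) and the law of large numbers, this gives

$$\Pr\{T\ge\eta y^3/16\}\ge1-C(a^2+\eta)-o(1).$$

Now let $a$ and $\eta$ be small.

*Upper bound.* Take $a\ge2a_1$ large and $\eta=1/a$. On the event (11), $\sum_{n<\tau'}w_n\ge ca$. So $n^*<\tau'$ with probability at least $1-C/a-e^{-ca}-o(1)$. The cycles before $\tau'$ have expected total length at most $Cy\,\mathbb E\tau'\le Cy^3$. By Markov's inequality,

$$\Pr\{T>ay^3\}\le C/a+e^{-ca}+o(1).$$

Now let $a$ be large. This completes the proof of Theorem 4.2. □

### B.8 Interleaved Mice

Restricting each word to the keys that hash to one bucket gives independent words with the same law of $\ell$. So the case $m=1$ of Lemma B.3 is unchanged.

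While $h$ or a mouse from an earlier round is stored, every packet of a word is a challenge. Hence Lemma B.1(a), Lemma B.1(b) and Lemma B.2 hold with the same proofs, with the mean word length in place of $\mu$.

Redefine $r$ as the number of later packets in the word that carry the evicting key. A key of size greater than $j$ has exactly one packet with $j$ later copies. So (2) again gives $\Pr\{r=j\}=\pi_j+O(p+1/(s+1))$.

Another decay occurs in the evicting word with probability $O(1/(s+1))$. If none does, and $s\ge1$, the round ends in state $(1+r,\,s-1+r)$. In all cases a word changes $S$ by at most $L$.

Let $\xi_n$ be the actual change of $S$ in the round that ends the mouse tenure. It is bounded, and $-L\le e_n\le H+L$ after a lost trial. Thus (5) and the estimate for $\mathbb E_n\varphi(V_{n+1})$ still hold.

Under the extra hypothesis of Theorem 4.4, the eviction falls on the first packet of a train of length at least three with probability at least $c$, by the proof of Lemma B.1(c). This gives the escape property. Appendices B.5 and B.6 now apply, with $\xi_n-L\mathbf 1_I$ as the bounded lower estimate of the increment. □

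### B.9 Reversing the Sign

(a) Lemmas B.1–B.3 do not depend on the sign in (1). The cycles now have $\xi_n=r_n+1\ge1$ and $0\le e_n\le H+L$, and a trial starts at stability $S_n+1$. So (5) holds with $(\lambda+1)/2$ in place of $\delta$, and the escape property is automatic. Appendix B.5 applies.

(b) Now $S$ counts all hits and admissions, so the number of decays is at most $S$. Put $Z=\lceil A/\theta\rceil$. Stop at the first time that either $h$ is stored with $S\ge Z$, or $S=3LZ$.

Before stopping, each packet causes a hit, a decay or an admission with conditional probability at least $1/(3L^2Z)$. Indeed, a stored mouse has $V\le L$, and a stored $h$ is hit with probability $\theta\ge1/Z$. At most $6LZ$ such packets occur. The stopping time therefore has mean at most $18L^3Z^2\le72L^3A^2\theta^{-2}$. It exceeds $72L^3A^3\theta^{-2}$ with probability at most $1/A$.

When a mouse is evicted, the evicting key is $h$ with conditional probability at least $\theta$. Each mouse tenure adds at most $L$ to $S$. So if $h$ is not stored when $S$ reaches $Z$, the next $Z$ replacements occur before $S$ reaches $3LZ$. One of them admits $h$, except with probability $(1-\theta)^Z\le e^{-A}$.

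Once $h$ is stored with $S\ge Z$, its value moves by $\pm1$, with odds of at least $\theta Z\ge A$ in favor of an increase. So $A^{-V}$ is a supermartingale, and $h$ is evicted with probability at most $1/A$. The three failure probabilities add up to at most $3/A$. □
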